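\documentclass{article}

\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Proof that the Compact GA Scales Gracefully with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robustness to noise is one of the proven advantages of recombination in evolutionary search. Friedrich, K{\"o}tzing, Krejca and Sutton showed that the Compact Genetic Algorithm (cGA) with population size $K=\omega(\sigma^2\sqrt n\log n)$ optimizes OneMax under Gaussian noise of variance $\sigma^2$ in $\Oh(K\sigma^2\sqrt n\log Kn)$ steps with high probability. We give an elementary proof of about one page. It iterates one inequality for a single frequency, uses no drift theorem, and never has to show that the frequencies stay away from zero. The proof also gives more: for every noise distribution of variance $\sigma^2$, a suitable $K$ leads to an optimization time of $\Oh((n+\sigma^2)\log^2 n)$. We add a short proof of the accompanying lower bound for the $(\mu+1)$-EA.
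\end{abstract}

\section{Introduction}
When fitness values are measured with a large error, a single comparison says very little about which of two solutions is better. A search heuristic can still succeed if it accumulates the weak evidence of many comparisons. The Compact Genetic Algorithm (cGA) of Harik, Lobo and Goldberg~\cite{HLG} does this by storing one frequency per bit and shifting it by a small amount $1/K$ toward the winner of each comparison.

\medskip
\noindent\textbf{Noisy search.}
Friedrich, K{\"o}tzing, Krejca and Sutton~\cite{FKKS15,FKKS17} say that an algorithm \emph{scales gracefully} if, with suitable parameters, its optimization time is polynomial in the problem size $n$ and the noise variance $\sigma^2$. Their main theorem establishes this for the cGA on OneMax with Gaussian noise: if $K=\omega(\sigma^2\sqrt n\log n)$, then with probability $1-o(1)$ the optimum is found within $\Oh(K\sigma^2\sqrt n\log Kn)$ steps. They also show that the mutation-only $(\mu+1)$-EA does not scale gracefully. Their analysis has since been used to study restart strategies~\cite{DZrestart} and rugged landscapes~\cite{FKNR}. For a different algorithm, which takes a bitwise vote among tournament winners, Rowe and Aishwaryaprajna~\cite{RA} obtained the bound $\Oh((n+\sigma^2)\log n)$.

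\medskip
\noindent\textbf{Earlier proofs.}
The difficulty in analyzing the cGA is that a frequency slows down as it approaches $0$, and is stuck if it gets there. The proof in~\cite{FKKS15} therefore has two stages. One shows that no frequency drops below a constant. It uses a parity argument for Poisson-binomial variables, the removal of self-loops, and a negative drift theorem. The other assumes this event and applies a multiplicative drift theorem to the sum of the frequencies, with the drift estimated through characteristic functions.

For OneMax without noise, first treated by Droste~\cite{Droste}, Sudholt and Witt~\cite{SW} estimate the drift bit by bit, following Neumann, Sudholt and Witt~\cite{NSW}. Doerr and Zheng~\cite{DZdrift} provide a general theorem for the first stage. The division into two stages remains in~\cite{SW} and in the recent analyses of the multi-valued cGA~\cite{AW,KW}.

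\medskip
\noindent\textbf{Our results.}
We prove the main theorem of~\cite{FKKS15} in a single stage (Theorem~\ref{thm:cga}). We first observe that every move of a frequency has an upward bias $\gamma$ of order at least $1/\sqrt{n+\sigma^2}$, in every state of the algorithm (Lemma~\ref{lem:bias}). We then consider the functions
\[
  g_\theta(p)=(1-p)\,e^{-\theta p}
\]
and show that the expectation of $g_\theta$ after an iteration is at most the value of $g_{\theta+\gamma/K}$ before it (Lemma~\ref{lem:potential}). Since $g_0(p)$ is the probability of sampling a wrong bit and $g_\theta(1/2)$ is exponentially small in $\theta$, going back to the start of the run finishes the proof. The argument works for all noise of finite variance, admits smaller $K$, and gives a better time bound. For the best admissible $K$, the guarantee improves from slightly more than $\sigma^4n\log^2n$ to $\Oh((n+\sigma^2)\log^2n)$.

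The idea behind Lemma~\ref{lem:bias} is not new. It is the estimate for the probability of a tie from~\cite[Lemma~1]{NSW}; see also~\cite[Lemma~2]{AW} and, for near-ties, \cite[Lemmas~1 and~2]{KW}. We apply it to the remaining bits and the noise together. Exponential potentials are classical in drift analysis~\cite{Hajek}, and changing the argument of a transform from step to step is familiar from branching processes~\cite{AN}. Our contribution is the inequality for $g_\theta$, which we have not seen in the literature on the cGA.

To make the whole comparison of the two algorithms available in one place, we also reprove the lower bound for the $(\mu+1)$-EA (Theorem~\ref{thm:ea} and Corollary~\ref{cor:ea}). There we sum exponential weights over the population, a method of Neumann, Oliveto and Witt~\cite{NOW} that was developed further by Doerr~\cite{Doerr}.

\section{Preliminaries}
Let $n\ge2$. OneMax maps $x\in\{0,1\}^n$ to its number of ones $\|x\|_1$, and its optimum is $1^n$. For a distribution $D$ on $\mathbb R$, \emph{OneMax with noise $D$} returns
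\[
  f(x)=\|x\|_1+Z,
\]
where $Z\sim D$ is drawn independently at every evaluation. The distribution may depend on $n$. We write \emph{w.h.p.} for ``with probability $1-o(1)$ as $n\to\infty$''.

\subsection{Algorithms}
The $(\mu+1)$-EA starts with a multiset $P_0$ of $\mu$ uniformly random strings. To obtain $P_{t+1}$, it picks a parent uniformly from $P_t$ and creates an offspring by flipping each bit independently with probability $1/n$. It then evaluates all $\mu+1$ strings anew and discards one of smallest value.

The cGA is given in Algorithm~\ref{alg:cga}, where $p_{i,t}$ is the frequency of bit $i$ after $t$ iterations. As is implicit in~\cite{FKKS15}, the population size $K$ is an even integer, so that the frequencies remain in $\{0,1/K,\dots,1\}$. There are no margins, and the values $0$ and $1$ are absorbing.

\begin{algorithm2e}
  $p_{i,0}\gets 1/2$ for all $i\in\{1,\dots,n\}$\;
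  \For{$t=0,1,2,\dots$}{
    Sample $x,y\in\{0,1\}^n$ with independent bits, $\Pr(x_i=1)=\Pr(y_i=1)=p_{i,t}$\;
    \lIf{$f(x)<f(y)$}{swap $x$ and $y$}
    $p_{i,t+1}\gets p_{i,t}+(x_i-y_i)/K$ for all $i\in\{1,\dots,n\}$\;
  }
  \caption{\label{alg:cga}The cGA with population size $K$}
\end{algorithm2e}

\section{Results}
For either algorithm, the \emph{optimization time} $T$ is the number of iterations until $1^n$ is first generated. The two subsections are independent. The entire proof of the main theorem is in Section~\ref{sec:cga}.

\subsection{Mutation-based Approach}
Under strong noise, a good individual is discarded faster than mutation can copy it. The following two statements from~\cite{FKKS15} make this precise.

\begin{theorem}\label{thm:ea}
Let $\mu\ge1$ be polynomially bounded. Let $Z\sim D$, and let $Y$ be the minimum of $\mu$ further independent samples from $D$. If $\Pr(Y>Z+n)\ge 1/(2\mu+2)$, then for every polynomial $s=s(n)$, the $(\mu+1)$-EA on OneMax with noise $D$ has $T>s$ w.h.p.
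\end{theorem}
\begin{proof}
Give a string $x$ with $z$ zeros the weight $w(x)=100^{-z}$. For an offspring $y$ of $x$ and their bitwise maximum $x\vee y$, we have
\[
  \E\,w(x\vee y)=w(x)\Bigl(1+\frac{99}{n}\Bigr)^{z},\qquad
  \E\,w(y)=w(x)\Bigl(1+\frac{99}{n}\Bigr)^{z}\Bigl(1-\frac{0.99}{n}\Bigr)^{n-z}.
\]
If $z\le n/10^4$, these are at most $1.01\,w(x)$ and $0.4\,w(x)$, respectively. Otherwise both are at most $\eta:=e^{99}100^{-n/10^4}$.

Let $W_t$ be the total weight of $P_t$. By hypothesis, whatever the $\mu+1$ competing strings are, each is discarded with probability at least $1/(2\mu+2)$. For $\mu\ge2$ this gives
\[
  \E(W_{t+1}\mid P_t)\le\Bigl(1-\frac1{2\mu+2}\Bigr)\Bigl(W_t+\frac{0.4}{\mu}W_t+\eta\Bigr)\le W_t+\eta .
\]
For $\mu=1$, the survivor is $y$ with probability at least $1/4$ and never weighs more than $x\vee y$. So again $\E(W_{t+1}\mid P_t)\le(\frac14\cdot0.4+\frac34\cdot1.01)W_t+\eta\le W_t+\eta$.

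As $\E W_0=\mu\cdot0.505^n$, the offspring of the $t$-th iteration has expected weight at most $0.505^n+t\eta$. Since $w(1^n)=1$, a union bound gives $\Pr(T\le s)\le\mu2^{-n}+s\,(0.505^n+s\eta)=e^{-\Omega(n)}$.
\end{proof}

\begin{corollary}\label{cor:ea}
For polynomially bounded $\mu$, the conclusion of Theorem~\ref{thm:ea} holds for $D=\mathcal N(0,\sigma^2)$ with $\sigma^2\ge n^3$.
\end{corollary}
\begin{proof}
The ratio of the densities of $Z+n$ and $Z$ at $u$ is $\exp((nu-n^2/2)/\sigma^2)$. For $u\ge-\sigma n^{1/4}$ it is at least $\exp(-n^{-1/4}-1/(2n))=1-o(1)$. Also, $\Pr(Z<-\sigma n^{1/4})\le e^{-\sqrt n/2}$, and $\Pr(Y>Z)=1/(\mu+1)$ by symmetry. Hence, for large $n$,
\[
  \Pr(Y>Z+n)\ge(1-o(1))\Bigl(\frac1{\mu+1}-e^{-\sqrt n/2}\Bigr)\ge\frac1{2\mu+2}.\qedhere
\]
\end{proof}

\subsection{Compact GA}\label{sec:cga}
Throughout this subsection, the cGA runs on OneMax with an arbitrary noise distribution of finite variance $\sigma^2\ge0$, and
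\[
  m=\bigl\lceil\sqrt{n+4\sigma^2}\,\bigr\rceil,\qquad \gamma=\frac1{4m}.
\]
Let $\mathcal F_t$ denote the history of the first $t$ iterations. A frequency of value $p$ moves exactly when the two samples differ in its bit, which has probability $2p(1-p)$. We first show that such a move is biased upward.

\begin{lemma}\label{lem:bias}
Given $\mathcal F_t$, and given that frequency $i$ moves in the next iteration, it increases with probability at least $(1+\gamma)/2$.
\end{lemma}
\begin{proof}
Condition also on which sample has the $1$ in position $i$. Write its noisy fitness as $A+1$ and that of the other sample as $B$. Each of $A$ and $B$ is the sum of the other $n-1$ bits and a noise term. They are thus independent and identically distributed, with variance at most $n/4+\sigma^2\le m^2/4$.

By Chebyshev's inequality, $A$ lies in $[\E A-m,\E A+m)$ with probability at least $3/4$. Split this interval into half-open unit intervals $I_1,\dots,I_{2m}$. By the Cauchy--Schwarz inequality,
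\[
  \Pr(|A-B|<1)\ge\sum_{j=1}^{2m}\Pr(A\in I_j)^2\ge\frac{(3/4)^2}{2m}\ge\gamma .
\]
The events $A+1>B$ and $B+1>A$ are equally likely, at least one of them occurs, and both occur exactly when $|A-B|<1$. Hence $2\Pr(A+1>B)\ge1+\gamma$. If $A+1>B$, the frequency increases.
\end{proof}

The next lemma takes the place of both drift arguments of~\cite{FKKS15}. It holds for all values of the frequency, including $0$.

\begin{lemma}\label{lem:potential}
Let $g_\theta(p)=(1-p)e^{-\theta p}$. For all $i$, all $t$ and all $0\le\theta\le\gamma K/2$,
\[
  \E\bigl(g_\theta(p_{i,t+1})\mid\mathcal F_t\bigr)\le g_{\theta+\gamma/K}(p_{i,t}).
\]
\end{lemma}
\begin{proof}
Let $p=p_{i,t}$. If $p\in\{0,1\}$, both sides equal $1-p$, so assume $0<p<1$. Define
\[
  h(\lambda)=\frac{1+\gamma}2\,e^{-\lambda}+\frac{1-\gamma}2\,e^{\lambda}=\cosh\lambda-\gamma\sinh\lambda .
\]
On $[0,\gamma/2]$ we have $h'(\lambda)=(\tanh\lambda-\gamma)\cosh\lambda\le-\gamma/2$, because $\tanh\lambda\le\lambda$ and $\cosh\lambda\ge1$. In particular, $h(\lambda)\le h(0)=1$ on this interval.

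The function $g_\theta$ is decreasing on $[0,1]$. So by Lemma~\ref{lem:bias}, given that the frequency moves, the expectation of $g_\theta(p_{i,t+1})$ is at most
\begin{align*}
  \frac{1+\gamma}2\,g_\theta\Bigl(p+\frac1K\Bigr)+\frac{1-\gamma}2\,g_\theta\Bigl(p-\frac1K\Bigr)
  &=e^{-\theta p}\Bigl((1-p)\,h(\theta/K)+\frac{h'(\theta/K)}K\Bigr)\\
  &\le g_\theta(p)-\frac{\gamma}{2K}\,e^{-\theta p}.
\end{align*}
A move has probability $2p(1-p)$, and therefore
\[
  \E\bigl(g_\theta(p_{i,t+1})\mid\mathcal F_t\bigr)
  \le g_\theta(p)\Bigl(1-\frac{\gamma p}K\Bigr)
  \le g_\theta(p)\,e^{-\gamma p/K}
  =g_{\theta+\gamma/K}(p).\qedhere
\]
\end{proof}

Part~(b) of the following theorem, in the case of Gaussian noise, is the main theorem of~\cite{FKKS15}.

\begin{theorem}\label{thm:cga}
Let $T$ be the optimization time of the cGA on OneMax with any noise distribution of variance $\sigma^2<\infty$.
\begin{enumerate}
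\item[(a)] If $r$ is a positive integer and $K\ge16mr$, then $\Pr(T>8mKr+1)\le ne^{-r}/2$.
\item[(b)] If $\sigma^2>0$ is a constant, or any function of $n$ bounded away from $0$, and $K=\omega(\sigma^2\sqrt n\log n)$, then w.h.p.
\[
  T=\Oh\bigl(K\sqrt{n+\sigma^2}\,\log n\bigr)=\Oh\bigl(K\sigma^2\sqrt n\log Kn\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $t=8mKr$. Then $t\le K^2/2$, so Lemma~\ref{lem:potential} applies with $\theta=j\gamma/K$ for every $0\le j<t$. For each $i$ we obtain
\[
  \E(1-p_{i,t})=\E\,g_0(p_{i,t})\le\E\,g_{\gamma/K}(p_{i,t-1})\le\dots\le g_{t\gamma/K}(1/2)=\frac{e^{-r}}2 .
\]
The left-hand side is the probability that the first sample of iteration $t+1$ has a $0$ in position $i$. A union bound over the $n$ positions proves~(a).

(b) Take $r=\lceil2\ln n\rceil$. Since $m=\Oh(\sqrt{n+\sigma^2})=\Oh(\sigma^2\sqrt n)$, we have $K\ge16mr$ for large $n$. Part~(a) gives the claimed bound with probability at least $1-1/(2n)$.
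\end{proof}

For any $\sigma^2\ge0$, choosing $r=\lceil2\ln n\rceil$ and $K=16mr$ in part~(a) gives $T=\Oh((n+\sigma^2)\log^2n)$ w.h.p. Each iteration costs two evaluations, so the cGA scales gracefully with every family of noise distributions of finite variance.

\medskip
\noindent\textbf{Vanishing variance.}
In~\cite{FKKS15} the hypothesis of part~(b) is written as $\sigma^2>0$. That $\sigma^2$ is bounded away from $0$ is implicit there, since the proof uses the estimate $1-e^{-1/(4\sigma^2)}=\Omega(\sigma^{-2})$. The condition cannot simply be dropped. For $\sigma^2=1/n$, the choice $K=2$ satisfies $K=\omega(\sigma^2\sqrt n\log n)$. With probability at least $1-2(3/4)^n$, each of the first two samples has a $0$ in a position where the other has a $1$. Some frequency then drops to $0$ at once, and the optimum is never generated. Part~(a) has no restriction on the variance, and shows that part~(b) holds for all $\sigma^2\ge0$ once $\sigma^2$ is replaced by $\max\{1,\sigma^2\}$.

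\section{Conclusions}
The graceful scaling of the cGA on OneMax follows from two facts about a single frequency: it moves with probability $2p(1-p)$, and its moves have an upward bias. The noise enters only through the size of this bias. The slowdown near $p=0$, which earlier proofs exclude by a separate argument, is absorbed into the exponent of the potential $(1-p)e^{-\theta p}$.

We used the same lower bound on the bias throughout the run. For small noise the true bias grows as the frequencies approach $1$, and for $\sigma^2=0$ our bound is a factor $\log n$ above the known $\Oh(K\sqrt n)$~\cite{Droste,SW}. It would be interesting to recover this factor with an equally short argument.

\begin{thebibliography}{10}

\bibitem{AW}
Sumit Adak and Carsten Witt.
\newblock Runtime analysis of a multi-valued compact genetic algorithm on generalized OneMax.
\newblock arXiv:2404.11239, 2024.

\bibitem{AN}
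Krishna~B. Athreya and Peter~E. Ney.
\newblock {\em Branching Processes}.
\newblock Springer, 1972.

\bibitem{Doerr}
Benjamin Doerr.
\newblock Lower bounds for non-elitist evolutionary algorithms via negative multiplicative drift.
\newblock arXiv:2005.00853, 2020.

\bibitem{DZrestart}
Benjamin Doerr and Weijie Zheng.
\newblock From understanding genetic drift to a smart-restart parameter-less compact genetic algorithm.
\newblock In {\em Proc.~of GECCO'20}, pages 805--813, 2020.

\bibitem{DZdrift}
Benjamin Doerr and Weijie Zheng.
\newblock Sharp bounds for genetic drift in estimation of distribution algorithms.
\newblock {\em IEEE Trans.\ on Evol.\ Comp.}, 24(6):1140--1149, 2020.

\bibitem{Droste}
Stefan Droste.
\newblock A rigorous analysis of the compact genetic algorithm for linear functions.
\newblock {\em Natural Computing}, 5(3):257--283, 2006.

\bibitem{FKKS15}
Tobias Friedrich, Timo K{\"o}tzing, Martin Krejca, and Andrew~M. Sutton.
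\newblock The benefit of sex in noisy evolutionary search.
\newblock arXiv:1502.02793, 2015.

\bibitem{FKKS17}
Tobias Friedrich, Timo K{\"o}tzing, Martin~S. Krejca, and Andrew~M. Sutton.
\newblock The compact genetic algorithm is efficient under extreme Gaussian noise.
\newblock {\em IEEE Trans.\ on Evol.\ Comp.}, 21:477--490, 2017.

\bibitem{FKNR}
Tobias Friedrich, Timo K{\"o}tzing, Frank Neumann, and Aishwarya Radhakrishnan.
\newblock Theoretical study of optimizing rugged landscapes with the cGA.
\newblock arXiv:2211.13801, 2022.

\bibitem{Hajek}
Bruce Hajek.
\newblock Hitting-time and occupation-time bounds implied by drift analysis with applications.
\newblock {\em Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem{HLG}
Georges~R. Harik, Fernando~G. Lobo, and David~E. Goldberg.
\newblock The compact genetic algorithm.
\newblock {\em IEEE Trans.\ on Evol.\ Comp.}, 3(4):287--297, 1999.

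\bibitem{KW}
Martin~S. Krejca and Carsten Witt.
\newblock Runtime analysis of a compact genetic algorithm on a truly multi-valued OneMax function.
\newblock arXiv:2605.29477, 2026.

\bibitem{NOW}
Frank Neumann, Pietro~S. Oliveto, and Carsten Witt.
\newblock Theoretical analysis of fitness-proportional selection: landscapes and efficiency.
\newblock In {\em Proc.~of GECCO'09}, pages 835--842, 2009.

\bibitem{NSW}
Frank Neumann, Dirk Sudholt, and Carsten Witt.
\newblock A few ants are enough: ACO with iteration-best update.
\newblock In {\em Proc.~of GECCO'10}, pages 63--70, 2010.

\bibitem{RA}
Jonathan~E. Rowe and Aishwaryaprajna.
\newblock The benefits and limitations of voting mechanisms in evolutionary optimisation.
\newblock In {\em Proc.~of FOGA'19}, pages 34--42, 2019.

\bibitem{SW}
Dirk Sudholt and Carsten Witt.
\newblock Update strength in EDAs and ACO: How to avoid genetic drift.
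\newblock arXiv:1607.04063, 2016.

\end{thebibliography}

\end{document}
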